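\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{thm}{Theorem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecl}{vecl}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\cI}{\boldsymbol{\mathcal{I}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
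\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{\bf A Short Proof of Consistency and Asymptotic Normality\\ in Generalized Correlation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized correlation regression (GCR) describes dependence in clustered binary, count, and continuous data by regressing the logarithm of each correlation matrix on covariates. Inference in this model rests on a theorem of Wang, Leng, and Tang: the Gaussian pseudo-likelihood estimator is strongly consistent and, after studentization, asymptotically normal. Their proof uses uniform strong laws, equicontinuity, a subsequence argument, and the convergence and inversion of the Hessian.

We derive both conclusions from \emph{one moment bound}: with $n$ clusters, the fourth moment of the estimation error is $O(n^{-2})$. The bound follows from an eigenvalue inequality and the fundamental theorem of calculus. It gives strong consistency because it is summable, and it reduces asymptotic normality to the central limit theorem for the score. Neither the criterion nor its Hessian has to converge. As a result, two of the three identifiability conditions in the original theorem can be dropped.
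\end{abstract}

\noindent\textit{Keywords:} Asymptotic normality; Clustered data; Correlation regression; Generalized $z$-transformation; Pseudo-likelihood; Strong consistency

\section{Introduction}\label{sec:introduction}

\subsection{Background and Overview}

In many clustered and longitudinal studies, the correlation between responses is itself of scientific interest. \citet{Wang:2025} proposed generalized correlation regression (GCR) to relate it to covariates. Each response follows a generalized linear model, and the off-diagonal entries of the logarithm of each correlation matrix are linear in a parameter $\balpha$. This parameter is estimated by maximizing a Gaussian likelihood, although the data need not be Gaussian.

Wald tests for $\balpha$ are based on the main theorem of that paper, Theorem~3 in Section~B of its Supplementary Material. The theorem states that, given the mean and scale parameters, the estimator is strongly consistent and asymptotically normal. Any proof faces two difficulties:
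\begin{enumerate}
\item \textbf{A non-concave criterion}, so that an expansion at the true value does not locate the global maximizer;
\item \textbf{Heterogeneous clusters}, so that limit theorems for identically distributed data do not apply.
\end{enumerate}
The usual response is to prove consistency by a global limiting argument and then obtain the rate by a separate local one. We use a single finite-sample inequality for both purposes:
\[
\text{(Informal)}\qquad
\text{Estimation error}\;\le\;
\frac{\text{Largest slope of the centered criterion}}{\text{Curvature of the expected criterion}}.
\]
In GCR the numerator has order $\sqrt n$ and the denominator has order $n$, and each fact takes a few lines to verify.

\subsection{Existing Methods}

The proof of \citet{Wang:2025} is of the classical kind used for covariance regression by \citet{Chiu:1996} and \citet{Pourahmadi:2000}, combined with the pseudo-likelihood identification principle of \citet{Gourieroux:1984}. It passes to a uniform limit of the criterion, examines limit points of the maximizers, and then passes to a limit of the Hessian. For Gaussian responses, \citet{Hu:2024} give the corresponding maximum likelihood theorem under a single information condition. Uniform convergence can be avoided by the covering argument of \citet{Wald:1949}; see \citet{Bucher:2025} for a recent version with fixed designs. That argument gives consistency only, so a second analysis is still needed for the rate.

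The nearest antecedents of our argument lie in stochastic programming and nonlinear regression, and we borrow two devices from them. The informal inequality above is the stability bound of \citet{Shapiro:1994}, who used it to obtain almost sure rates; see also \citet[Section~4.4]{Bonnans:2000}. Controlling a random function through integrals of its mixed partial derivatives is an elementary form of Sobolev's inequality, used for nonlinear least squares by \citet{Lai:1994}. Moment bounds for estimators are developed in \citet{Chan:2011} and in the quasi-likelihood analysis of \citet{Yoshida:2021}. The latter also combines global quadratic growth with Sobolev's inequality, but proceeds through a large deviation inequality and a convergent Hessian.

\subsection{Our Contributions}

We give a short and complete proof of the theorem of \citet{Wang:2025}, with the same estimator and the same normalization. It rests on two observations. First, because the model is linear on the matrix-logarithm scale, the variance of the score \emph{at the true value} gives a lower bound for the expected loss on the \emph{whole} parameter set. With the two devices above, both proved where they are used, this yields a fourth-moment bound for the estimator. Second, the normalizing matrix of the theorem already contains the observed Hessian at the true value. Once the rate is known, that Hessian needs no analysis at all.

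The only limit laws for sums that we use are Lyapunov's and Chebyshev's, each applied once and only at the true parameter. Conditions (B1) and (B3) of the original theorem are not needed.

Section~\ref{sec:methodology} sets up the model and the estimator. Section~\ref{sec:theory} states and proves the theorem and compares the argument with existing ones. Section~\ref{sec:discussion} comments on its scope.

\section{Methodology}\label{sec:methodology}

\subsection{Model Settings}

We observe independent vectors $\by_i=(y_{i1},\dots,y_{im_i})^\top$, $i=1,\dots,n$, with non-random covariates $\bx_{ij}\in\mathbb{R}^p$. The marginal density of $y_{ij}$ is
\begin{equation}\label{eq:marginal}
\exp\Big\{\frac{y\theta_{ij}-a(\theta_{ij})+b(y)}{\phi}\Big\},
\qquad \theta_{ij}=h(\bx_{ij}^\top\bbeta).
\end{equation}
As usual, the family is non-degenerate and $h$ maps $\mathbb{R}$ continuously into the interior of the natural parameter space, where $a$ is smooth and $a''>0$. This is the case in the Gaussian, Poisson, Bernoulli, and Gamma models of \citet{Wang:2025}. The $k$th cumulant of $y_{ij}$ is $\phi^{k-1}a^{(k)}(\theta_{ij})$.

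As in the original theorem, the true values $\bbeta_0$ and $\phi_0$ are given. At these values, let $\bnu_i$ be the vector of standardized residuals
\[
\nu_{ij}=\frac{y_{ij}-a'(\theta_{ij})}{\sqrt{\phi_0\,a''(\theta_{ij})}},
\]
so that $\E(\bnu_i\bnu_i^\top)$ is the correlation matrix of $\by_i$. Throughout, ``smooth'' means infinitely differentiable, and $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix, or array.

\subsection{Estimation with the Generalized z-Transformation}

Let $\mathcal{C}_m$ be the set of positive definite $m\times m$ correlation matrices. The operator $\vecl$, which lists the entries below the diagonal, identifies $\mathcal{C}_m$ with an open convex subset of $\mathbb{R}^{m(m-1)/2}$. The definition of the model relies on Theorem~1 of \citet{Archakov:2021}, which states that
\[
f:\mathcal{C}_m\to\mathbb{R}^{m(m-1)/2},\qquad f(\bR)=\vecl(\log\bR),
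\]
is a bijection. We write $\bR(\bgamma)=f^{-1}(\bgamma)$.

Both $f$ and its inverse are smooth. This is known \citep{Thanwerdas:2024,Archakov:2026} and is quickly checked. The formula $\log\bR=\int_0^\infty\{(1+t)^{-1}\bI-(\bR+t\bI)^{-1}\}\,dt$ shows that $f$ is smooth. Differentiating it in a symmetric direction $\bX\ne\mathbf{0}$ with zero diagonal gives
\[
2\vecl(\bX)^\top Df(\bR)[\bX]
=\int_0^\infty\big\|(\bR+t\bI)^{-1/2}\bX(\bR+t\bI)^{-1/2}\big\|^2\,dt>0.
\]
Thus $Df(\bR)$ is invertible, and the inverse function theorem applies.

In GCR, the correlation matrix of cluster $i$ is modeled as $\bR(\bW_i\balpha)$, where $\balpha\in\mathbb{R}^d$ and the non-random matrix $\bW_i$ has one row of covariates for each pair in the cluster. Up to a term free of $\balpha$, the Gaussian pseudo-log-likelihood is
\begin{equation}\label{eq:criterion}
L_n(\balpha)=\sum_{i=1}^n l_i(\balpha),\qquad
l_i(\balpha)=q_i(\bW_i\balpha),\qquad
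q_i(\bgamma)=-\frac12\big\{\log|\bR(\bgamma)|+\bnu_i^\top\bR(\bgamma)^{-1}\bnu_i\big\}.
\end{equation}
It is defined and smooth on all of $\mathbb{R}^d$. Since $l_i$ is affine in $\bnu_i\bnu_i^\top$ with non-random coefficients, differentiation in $\balpha$ commutes with expectation.

At the true value $\balpha_0$, define
\begin{equation}\label{eq:score}
\bs_i=\nabla l_i(\balpha_0)=\bW_i^\top\nabla q_i(\bW_i\balpha_0),\qquad
\bH_2=\sum_{i=1}^n\bs_i\bs_i^\top,\qquad
\bM_{2,n}=\bH_2^{-1/2}\,\nabla^2L_n(\balpha_0).
\end{equation}
These are the matrices $\bH_2(\balpha_0,\bbeta_0,\phi_0)$ and $\bM_{2,n}$ of \citet{Wang:2025}, because the chain rule gives $\nabla q_i=(\partial\brho/\partial\bgamma)^\top\vecl(\bR^{-1}\bnu_i\bnu_i^\top\bR^{-1}-\bR^{-1})$ with $\brho=\vecl(\bR)$. When $\bH_2$ is singular, $\bM_{2,n}$ may be defined arbitrarily; the proof shows that the probability of this event tends to zero.

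\section{Theory}\label{sec:theory}

\subsection{Asymptotic Property}

\noindent\textbf{Regularity conditions.}
We keep the labels of \citet{Wang:2025}.
\begin{itemize}
\item[(A1)] Model \eqref{eq:marginal} holds at $(\bbeta_0,\phi_0)$, and $\E(\bnu_i\bnu_i^\top)=\bR(\bW_i\balpha_0)$ for every $i$.
\item[(A2)] Neither $p$ nor $d$ depends on $n$, and $m_i$, $\|\bx_{ij}\|$, and $\|\bW_i\|$ are bounded by a constant.
\item[(A3)] The parameter $(\balpha,\bbeta,\phi)$ ranges over a compact set $\bOmega$ that has $(\balpha_0,\bbeta_0,\phi_0)$ as an interior point.
\end{itemize}
By (A3), the set $\mathcal{A}=\{\balpha:(\balpha,\bbeta_0,\phi_0)\in\bOmega\}$ is compact and has $\balpha_0$ in its interior. The estimator $\hat{\balpha}_n$ is any measurable maximizer of $L_n$ over $\mathcal{A}$. The maximizer need not be unique, and $\mathcal{A}$ need not be convex.

\medskip
\noindent\textbf{Identifiability for $\balpha$.}
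We retain one of the three original conditions.
\begin{itemize}
\item[(B2)] The matrices $\cI_n=n^{-1}\sum_{i=1}^n\E(\bs_i\bs_i^\top)$ converge to a positive definite matrix $\cI$.
\end{itemize}
The other two are (B1), that $n^{-1}\E\{L_n(\balpha)-L_n(\balpha_0)\}$ has a negative limit for each $\balpha\ne\balpha_0$, and (B3), that $n^{-1}\E\nabla^2L_n(\balpha_0)$ has a non-singular limit. We assume neither.

\medskip
\noindent\textbf{Asymptotic behavior of $\hat{\balpha}_n$.}
Parts (ii) and (iii) below are the conclusions of Theorem~3 of \citet{Wang:2025}. Both will follow from part (i).

\begin{thm}\label{thm:main}
Suppose that (A1)--(A3) and (B2) hold. Then, as $n\to\infty$,
\begin{itemize}
\item[(i)] $\E\|\hat{\balpha}_n-\balpha_0\|^4=O(n^{-2})$;
\item[(ii)] $\hat{\balpha}_n\to\balpha_0$ almost surely;
\item[(iii)] $\bM_{2,n}(\hat{\balpha}_n-\balpha_0)\overset{d}{\rightarrow}\mathrm{N}(\mathbf{0},\bI)$.
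\end{itemize}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a closed ball $\mathcal{B}\supset\mathcal{A}$ and a smooth function $\chi$ on $\mathbb{R}^d$ that equals $1$ on $\mathcal{B}$ and has compact support $\mathcal{K}$. The positive constants $c$ and $C$ may change at each occurrence but do not depend on $i$, $n$, or $\balpha$. With $\xi_i=1+\|\bnu_i\|^2$, we have
\begin{equation}\label{eq:envelope}
\E\xi_i^4\le C,\qquad
\|\nabla^kq_i(\bW_i\balpha)\|+\|\nabla^kl_i(\balpha)\|\le C\xi_i
\quad(\balpha\in\mathcal{K},\ 1\le k\le d+2).
\end{equation}
Indeed, by (A2) the $\theta_{ij}$ lie in a compact subset of the interior of the natural parameter space. The first eight cumulants of $\nu_{ij}$, and hence its eighth moment, are therefore bounded. Also, there are finitely many cluster sizes, and for each of them the points $\bW_i\balpha$ lie in a fixed compact set. On this set the derivatives of $\log|\bR(\bgamma)|$ and $\bR(\bgamma)^{-1}$ are bounded, and $\bR(\bgamma)$ stays in a compact subset of $\mathcal{C}_{m_i}$.

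\medskip
\noindent\textbf{Step 1: Curvature of the expected criterion.}
Let $\balpha\in\mathcal{A}$ and $\bu=\balpha-\balpha_0$, and write $\bR=\bR(\bW_i\balpha)$ and $\bR_0=\bR(\bW_i\balpha_0)$. The eigenvalues $\lambda_j$ of $\bR^{-1/2}\bR_0\bR^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$, on which $\lambda-1-\log\lambda\ge c(\lambda-1)^2$. By (A1) and \eqref{eq:criterion},
\begin{align}
2\E\{l_i(\balpha_0)-l_i(\balpha)\}
&=\tr(\bR^{-1}\bR_0)-m_i-\log|\bR^{-1}\bR_0|
=\sum_{j=1}^{m_i}(\lambda_j-1-\log\lambda_j)\notag\\
&\ge c\,\|\bR^{-1/2}(\bR_0-\bR)\bR^{-1/2}\|^2
\ge c\,\|\bR-\bR_0\|^2
\ge c\,\|\bW_i\bu\|^2.\label{eq:cluster}
\end{align}
The second inequality holds because the eigenvalues of $\bR$ are at most $m_i$. The third holds because $\bW_i\bu=f(\bR)-f(\bR_0)$ and the smooth map $f$ is Lipschitz on compact sets. On the other hand, \eqref{eq:score} and \eqref{eq:envelope} give $\E(\bu^\top\bs_i)^2\le C\|\bW_i\bu\|^2$. Summing over $i$, we obtain
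\begin{equation}\label{eq:curvature}
D_n(\balpha):=\E\{L_n(\balpha_0)-L_n(\balpha)\}\ \ge\ cn\,\bu^\top\cI_n\bu
\qquad\text{for all }\balpha\in\mathcal{A}.
\end{equation}

\medskip
\noindent\textbf{Step 2: Slope of the centered criterion.}
Let $Z_n=L_n-\E L_n$ and $\Lambda_n=\max_{\mathcal{B}}\|\nabla Z_n\|$. Put $\bG_n=\partial_1\cdots\partial_d(\chi\nabla Z_n)$, which vanishes outside $\mathcal{K}$. For $\balpha\in\mathcal{B}$, the fundamental theorem of calculus in each coordinate gives
\[
\nabla Z_n(\balpha)=\int_{-\infty}^{\alpha_1}\!\!\cdots\int_{-\infty}^{\alpha_d}\bG_n(\bt)\,dt_d\cdots dt_1,
\qquad\text{so}\qquad
\Lambda_n\le\int_{\mathcal{K}}\|\bG_n(\bt)\|\,d\bt.
\]
For fixed $\bt$, each coordinate of $\bG_n(\bt)$ is a sum of independent centered variables $X_1,\dots,X_n$, with $\E X_i^4\le C$ by \eqref{eq:envelope}. Its fourth moment is $\sum_i\E X_i^4+3\sum_{i\ne j}\E X_i^2\E X_j^2\le Cn^2$. H\"older's inequality and Tonelli's theorem now give
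\begin{equation}\label{eq:slope}
\E\Lambda_n^4\le C\int_{\mathcal{K}}\E\|\bG_n(\bt)\|^4\,d\bt\le Cn^2.
\end{equation}

\medskip
\noindent\textbf{Step 3: Moment bound and strong consistency.}
Let $\hat{\bu}_n=\hat{\balpha}_n-\balpha_0$. By the definition of $\hat{\balpha}_n$, \eqref{eq:curvature}, and (B2), for all $n$ beyond a non-random index,
\[
0\le L_n(\hat{\balpha}_n)-L_n(\balpha_0)
=Z_n(\hat{\balpha}_n)-Z_n(\balpha_0)-D_n(\hat{\balpha}_n)
\le\Lambda_n\|\hat{\bu}_n\|-cn\|\hat{\bu}_n\|^2.
\]
Hence $\|\hat{\bu}_n\|\le\Lambda_n/(cn)$, and \eqref{eq:slope} proves (i). The series $\sum_n\|\hat{\bu}_n\|^4$ then has finite expectation, so its terms tend to zero almost surely. This proves (ii).

\medskip
\noindent\textbf{Step 4: Asymptotic normality.}
By \eqref{eq:cluster}, the interior point $\balpha_0$ maximizes $\E l_i$, so $\E\bs_i=\mathbf{0}$. The $\bs_i$ are independent and have bounded fourth moments by \eqref{eq:envelope}. Under (B2), Chebyshev's inequality gives $\bH_2/n\to\cI$ in probability, and Lyapunov's theorem gives $n^{-1/2}\sum_i\bs_i\overset{d}{\rightarrow}\mathrm{N}(\mathbf{0},\cI)$. By Taylor's formula on $\mathcal{B}$, \eqref{eq:envelope}, and (i),
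\[
\nabla L_n(\hat{\balpha}_n)=\sum_{i=1}^n\bs_i+\nabla^2L_n(\balpha_0)\hat{\bu}_n+\br_n,
\qquad
\|\br_n\|\le C\|\hat{\bu}_n\|^2\sum_{i=1}^n\xi_i=O_p(1).
\]
With probability tending to one, $\bH_2$ is positive definite and $\hat{\balpha}_n$ is interior to $\mathcal{A}$, so that $\nabla L_n(\hat{\balpha}_n)=\mathbf{0}$. On this event,
\[
\bM_{2,n}\hat{\bu}_n=-\Big(\frac{\bH_2}{n}\Big)^{-1/2}\frac{1}{\sqrt n}\Big(\sum_{i=1}^n\bs_i+\br_n\Big),
\]
and (iii) follows from Slutsky's theorem.
\end{proof}

\subsection{Comparisons with Existing Proofs}

Table~\ref{table:compare} compares the argument with the original proof and with the standard shortcut that replaces uniform convergence by Wald's covering. All three start from the smoothness of $f^{-1}$ and bounds like \eqref{eq:envelope}, and all three end with the limit laws for $\sum_i\bs_i$ and $\bH_2$. The table lists what lies between.

\begin{table}[!h]
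\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{Ingredient} & \textbf{Original proof} & \textbf{Wald's covering} & \textbf{This paper}\\
\midrule
Identifiability conditions & (B1), (B2), (B3) & (B1), (B2), (B3) & (B2)\\
Expected criterion & Equicontinuity, uniform limit & Pointwise limit & Inequality \eqref{eq:curvature}\\
Centered criterion & Uniform strong law & Strong law on each ball & Inequality \eqref{eq:slope}\\
Passage to consistency & Subsequences & Finite subcover & $\sum_n n^{-2}<\infty$\\
Convergence of the Hessian & Uniform law, equicontinuity & Local law of large numbers & Not needed\\
Inversion of the Hessian & Needed & Needed & Not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of three routes to parts (ii) and (iii) of Theorem~\ref{thm:main}.}
\label{table:compare}
\end{table}

The uniform laws and equicontinuity statements of the original proof are asserted in \citet{Wang:2025} without details, so a complete version of that proof must also supply them. Wald's covering removes the need for uniform convergence of the criterion, but it keeps the separate Hessian stage and all three conditions. Here Step~3 delivers consistency and the rate together. In exchange we use derivatives of higher order and eighth moments of the residuals. By \eqref{eq:envelope}, the model provides both without any further assumption.

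Inequality \eqref{eq:curvature} also explains why (B1) and (B3) are dispensable. It forces any limit in (B1) to be at most $-c\,\bu^\top\cI\bu<0$. Expanding it to second order at $\balpha_0$ gives $-n^{-1}\E\nabla^2L_n(\balpha_0)\succeq2c\,\cI_n$, so any limit in (B3) is negative definite. Given the other assumptions, the two conditions say only that certain limits exist, and the proof never takes those limits.

\section{Discussion}\label{sec:discussion}

The generalized $z$-transformation was introduced to remove the constraints on a correlation matrix, and the same feature simplifies the theory. The model is linear on the transformed scale, which gives the global bound of Step~1. The criterion is smooth on all of $\mathbb{R}^d$, which permits the integration in Step~2 whatever the shape of the parameter set.

The exponential family \eqref{eq:marginal} enters only through the bound $\sup_i\E\|\bnu_i\|^8<\infty$. Theorem~\ref{thm:main} therefore also holds for other responses, such as over-dispersed counts, if this bound holds and the means, variances, and correlations are correctly specified.

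Like the original result, Theorem~\ref{thm:main} treats $\bbeta_0$ and $\phi_0$ as given. We have not studied the effect of estimating them, nor the companion theorem for $\hat{\bbeta}_n$, which \citet{Wang:2025} adapt from \citet{Xie:2003}. Our constants depend on $d$ and on the largest cluster size, so growing dimensions or clusters would call for sharper estimates.

\begin{thebibliography}{99}

\bibitem[Archakov and Hansen(2021)]{Archakov:2021}
Archakov, I. and Hansen, P.~R. (2021).
A new parametrization of correlation matrices.
\emph{Econometrica}, 89(4):1699--1715.

\bibitem[Archakov and Hansen(2026)]{Archakov:2026}
Archakov, I. and Hansen, P.~R. (2026).
Fast inversion of the generalized Fisher transformation of correlation matrices.
arXiv:2609.19028.

\bibitem[Bonnans and Shapiro(2000)]{Bonnans:2000}
Bonnans, J.~F. and Shapiro, A. (2000).
\emph{Perturbation Analysis of Optimization Problems}.
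Springer, New York.

\bibitem[B\"ucher et~al.(2025)]{Bucher:2025}
B\"ucher, A., Segers, J., and Staud, T. (2025).
Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression.
arXiv:2511.11067.

\bibitem[Chan and Ing(2011)]{Chan:2011}
Chan, N.~H. and Ing, C.-K. (2011).
Uniform moment bounds of Fisher's information with applications to time series.
\emph{The Annals of Statistics}, 39(3):1526--1550.

\bibitem[Chiu et~al.(1996)]{Chiu:1996}
Chiu, T.~Y.~M., Leonard, T., and Tsui, K.-W. (1996).
The matrix-logarithmic covariance model.
\emph{Journal of the American Statistical Association}, 91:198--210.

\bibitem[Gourieroux et~al.(1984)]{Gourieroux:1984}
Gourieroux, C., Monfort, A., and Trognon, A. (1984).
Pseudo maximum likelihood methods: Theory.
\emph{Econometrica}, 52(3):681--700.

\bibitem[Hu et~al.(2024)]{Hu:2024}
Hu, J., Chen, Y., Leng, C., and Tang, C.~Y. (2024).
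Applied regression analysis of correlations for correlated data.
\emph{The Annals of Applied Statistics}, 18(1). arXiv:2109.05861.

\bibitem[Lai(1994)]{Lai:1994}
Lai, T.~L. (1994).
Asymptotic properties of nonlinear least squares estimates in stochastic regression models.
\emph{The Annals of Statistics}, 22(4):1917--1930.

\bibitem[Pourahmadi(2000)]{Pourahmadi:2000}
Pourahmadi, M. (2000).
Maximum likelihood estimation of generalised linear models for multivariate normal covariance matrix.
\emph{Biometrika}, 87(2):425--435.

\bibitem[Shapiro(1994)]{Shapiro:1994}
Shapiro, A. (1994).
Quantitative stability in stochastic programming.
\emph{Mathematical Programming}, 67:99--108.

\bibitem[Thanwerdas(2024)]{Thanwerdas:2024}
Thanwerdas, Y. (2024).
Permutation-invariant log-Euclidean geometries on full-rank correlation matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 45(2):930--953.

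\bibitem[Wald(1949)]{Wald:1949}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{The Annals of Mathematical Statistics}, 20(4):595--601.

\bibitem[Wang et~al.(2025)]{Wang:2025}
Wang, Y., Leng, C., and Tang, C.~Y. (2025).
Generalized correlation regression for disentangling dependence in clustered data.
arXiv:2509.01774.

\bibitem[Xie and Yang(2003)]{Xie:2003}
Xie, M. and Yang, Y. (2003).
Asymptotics for generalized estimating equations with large cluster sizes.
\emph{The Annals of Statistics}, 31(1):310--347.

\bibitem[Yoshida(2021)]{Yoshida:2021}
Yoshida, N. (2021).
Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field.
arXiv:2102.12460.

\end{thebibliography}

\end{document}
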